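# The Computational Cost of Fréchet Regression for Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global and local Fréchet regression improve on Nadaraya–Watson smoothing of metric space valued responses by giving some observations negative weight. We determine what this improvement costs. In bounded spaces with a variance inequality, consider all estimators that spend a budget $Q$ on distances and on Fréchet means with nonnegative weights. If the conditional distribution has smoothness $\beta$ in a scalar predictor, their minimax squared error has the exact order
$$n^{-2\beta/(2\beta+1)}+n^{-2\kappa/(2\kappa+1)}(\log Q)^{-1/(2\kappa+1)},$$
where $\kappa=2$ at interior points, $\kappa=1$ at the boundary and $\kappa=0$ in extrapolation. In particular, the boundary rate of local Fréchet regression requires $\log Q\gtrsim n^{2/5}$, and the parametric rate of global Fréchet regression requires $\log Q\gtrsim n$. Assuming that learning parity with low noise is hard, the exponents $2\kappa/(2\kappa+1)$ also limit all polynomial-time estimators. This holds in explicitly given spaces where Nadaraya–Watson smoothing takes polynomial time and global Fréchet regression is root-$n$ consistent.

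**Keywords.** Random objects; metric spaces; negative weights; minimax rates; statistical–computational gap.

## 1. Introduction

When responses lie in a metric space, the natural regression target is the conditional Fréchet mean. Early estimators were of Nadaraya–Watson type, that is, Fréchet means with kernel weights (Hein, 2009). Petersen and Müller (2019) replaced these weights by those of linear and local linear regression, and obtained the Euclidean rates under growth and entropy conditions. Schötz (2022) extended the theory to local polynomials of any order.

These gains rest on negative weights. Nonnegative weights leave a bias of order $h^2$ in the interior and $h$ at the boundary, and they cannot extrapolate. Petersen and Müller (2019, Section 4) suggest that the gains are computationally free, in that their estimators are feasible in every metric space where the Nadaraya–Watson smoother is.

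Later work has treated the two kinds of weights separately. For nonnegative weights there are sharp risk bounds under upper curvature bounds (Schötz, 2026). For signed weights, which destroy convexity, algorithms have been developed on Riemannian manifolds (Zhou and Uribe, 2026; Nguyen and Uribe, 2026) and in Wasserstein space (Gallouët, Natale and Todeschi, 2026). The general question has remained open: if Fréchet means can be computed, can the accuracy of Fréchet regression be reached at comparable cost? Hardness of the signed minimization would not settle this, since another estimator might be equally accurate.

We show that the answer is no, and we find the whole tradeoff between computation and minimax risk, up to constant factors. With a polynomial budget, no estimator improves on nonnegative weights by more than a logarithmic factor, however smooth the model. To our knowledge, this is the first statistical–computational gap established for regression with random objects.

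Such gaps are known in other settings (Decatur, Goldreich and Ron, 1999; Berthet and Rigollet, 2013). Closest in spirit to our lower bound is the study of optimization oracles in online learning by Hazan and Koren (2016). The way we conceal a direction is related to the wall functions of Bubeck et al. (2019). The matching upper bound combines the "less noisy" order of channels (Körner and Marton, 1977) with the theorem of Bednorz and Latała (2014) on Bernoulli processes. That a less noisy channel can be computationally less useful was shown in cryptography by Ishai et al. (2022).

Section 2 introduces the budget and an estimator. Section 3 gives the minimax theorem, and Section 4 treats polynomial-time estimators. Proofs are in the Appendix.

## 2. Fréchet Regression with a Budget

### 2.1. Preliminaries

For a finite signed measure $\theta$ on a metric space $(\Omega,d)$, let $M_\theta(\omega)=\int d^2(y,\omega)\,d\theta(y)$. For nonzero $\theta\ge0$, write $m(\theta)$ for its minimizer. Weights on a list of points are identified with the corresponding measure, and $|\cdot|$ is the Euclidean norm.

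We observe $n$ independent copies of $(X,Y)\sim F$ on $[0,1]\times\Omega$. Let $g_y$ be the conditional density of $X$ given $Y=y$. The target is
$$m_\oplus(x_0)=m(P_{x_0}),\qquad dP_{x_0}(y)\propto g_y(x_0)\,dF_Y(y).$$
For $x_0\in[0,1]$ this is the conditional Fréchet mean. If the $g_y$ are polynomials with $g_y(x_0)\ge0$, the formula also applies to $x_0\notin[0,1]$. For uniform $X$ it is then the target of global Fréchet regression with polynomial predictors. Set
$$\kappa=2\ \text{ if } x_0\in(0,1),\qquad \kappa=1\ \text{ if } x_0\in\{0,1\},\qquad \kappa=0\ \text{ if } x_0\notin[0,1].$$

### 2.2. The budget

An *estimator with budget $Q$* knows the set $\Omega$ and the sample, and has access to $d$ through two routines. One returns the distance between two points. The other returns $m(\theta)$ for a finitely supported $\theta\ge0$. The points may be any elements of $\Omega$, and calls may be adaptive and randomized.

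A call costs the number of points it lists, and the total cost may never exceed $Q$. All other computation is free. The Nadaraya–Watson smoother has budget $n$.

### 2.3. Estimation

Let $I=[x_0-h,x_0+h]\cap[0,1]$ if $\kappa\ge1$, and $I=[0,1]$ if $\kappa=0$. Let $K$ be the polynomial of degree at most $\ell$ such that $|I|^{-1}\int_I Kp=p(x_0)$ for all polynomials $p$ of degree at most $\ell$, and let $B\ge1$ bound $|K|$ on $I$. Keep the first $k$ observations with predictor in $I$ and label them $1,\dots,k$. If there are fewer, return any response.

Fréchet regression would use the signed weights $K(X_i)$. Their conditional means
$$r_i=r(Y_i),\qquad r(y)=\frac{\int_I Kg_y}{\int_I g_y},$$
are unknown, but under the assumptions below they lie in an interval $[a,B]$ with $0<a<1$. We approximate $m(r)$ in three steps.

1. Draw $\lfloor Q/(3n)\rfloor$ weight vectors whose entries are independent, take values in $\{a/2,2B\}$ and have mean one. Compute the corresponding Fréchet means of $Y_1,\dots,Y_k$, called the candidates.
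2. For each candidate $\omega$, compute the vector $(-d^2(Y_i,\omega))_{i\le k}$. Let $T$ be the set of these vectors.
3. Draw independent signs $S_i$ with means $K(X_i)/B$. Apply the rule of Proposition 4 in the Appendix to $T$ and $S$, and return the candidate it selects.

The rule in step 3 solves a zero-sum game determined by $T$ and makes no further calls. The total cost is therefore at most $Q$.

## 3. Theory

We use the following assumptions, with $0<\lambda\le1$, $L\ge2$ and $2\le\beta\le\infty$.

- **(C0)** $\Omega$ is separable and has diameter at most one. Every probability measure $P$ on $\Omega$ has a Fréchet mean, and $M_P(\omega)-M_P(m(P))\ge\lambda d^2(\omega,m(P))$ for all $\omega$.
- **(C1)** For all $y$, $1/L\le g_y\le L$ on $[0,1]\cup\{x_0\}$. If $\beta<\infty$, the derivatives of $g_y$ up to order $\ell=\lceil\beta\rceil-1$ are bounded by $L$, and the last is Hölder continuous with exponent $\beta-\ell$ and constant $L$. If $\beta=\infty$, then $g_y$ is a polynomial of degree at most $\ell=2$.

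Assumption (C0) is the quadratic growth condition of Petersen and Müller (2019), required for all distributions. For $\beta=2$, (C1) is a quantitative form of their smoothness condition (L1), with a positive lower bound added. The case $\beta=\infty$ is the global model, and $2\beta/(2\beta+1)$ is then read as $1$. The following examples satisfy (C0) after rescaling.

**Example 1.** Bounded separable Hadamard spaces, with $\lambda=1$ (Sturm, 2003).

**Example 2.** Separable closed convex sets of circumradius less than $\pi/2$ in complete CAT(1) spaces (Schötz, 2026), and bounded closed convex subsets of $L^p[0,1]$ for $1<p\le2$ (Ball, Carlen and Lieb, 1994).

**Example 3.** Let $Z\subset\mathbb R^N$ be the convex hull of the unit vectors $e_1,\dots,e_N$ and the centered ball of radius $1/2$. Let $\mathbb S$ be a star whose unit legs are indexed by a finite set $V$ and meet at $0$. Then $\Omega=Z\times\mathbb S$, with $d_0^2=|z-z'|^2+d_{\mathbb S}^2(\tau,\tau')$, is a compact convex part of an open book (Hotz et al., 2013).

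A point $\omega=(z,\tau)$ has height $t=d_{\mathbb S}(\tau,0)$. It is *on page $v$* if $t>0$ and $\tau$ is on leg $v$. The responses will be the points $y_i=(e_i,0)$.

Fix $v\in V$ and $c\in[-1/4,1/4]^N$. Let $\rho(z)=1-|z|^2$. Let $\chi:[0,\infty)\to[0,1]$ be a $C^2$ piecewise polynomial with rational coefficients, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$. Put $\psi(z,\tau')=-\sum_ic_iz_i^2$ if $\tau'$ is on leg $v$, and $\psi=1$ otherwise. Define
$$G(\omega,\omega')=\chi(\rho(z))\,\chi(|z'|^2)\,\{(|z'|+t')^2+t'\psi(z,\tau')\},$$
$$d=d_0-\varepsilon d_0^2+\varepsilon^2\rho(z)\rho(z')\,d_{\mathbb S}(\tau,\tau')+\varepsilon^3\{G(\omega,\omega')+G(\omega',\omega)\}.\tag{3.1}$$
Proposition 1 shows that $d/3$ satisfies (C0) for any given $\lambda<1$ when $\varepsilon$ is small, uniformly in $N$, $V$, $v$ and $c$.

Define the minimax risk
$$R_n(Q)=\sup_\Omega\ \inf_{\hat m}\ \sup_{d,F}\ E\,d^2(\hat m,m_\oplus(x_0)).$$
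The infimum is over estimators with budget $Q$ on the set $\Omega$, and the inner supremum is over metrics and distributions satisfying (C0) and (C1).

**Theorem 1.** *Let $\lambda<1$. Let $x_0\in[0,1]$, or let $x_0$ be any real number if $\beta=\infty$. For all $n\ge n_0$ and $Q\ge n^2$,*
$$R_n(Q)\asymp n^{-\frac{2\beta}{2\beta+1}}+n^{-\frac{2\kappa}{2\kappa+1}}(\log Q)^{-\frac1{2\kappa+1}},\tag{3.2}$$
*where $n_0$ and the implied constants depend only on $\lambda,L,\beta,x_0$. The estimator of Section 2.3 attains the upper bound, also for $\lambda=1$. The second term of the lower bound holds already in Example 3, with $X$ uniform and conditional probabilities that are polynomials of degree $\max(\kappa,1)$ in $x$.*

**Corollary 1.** *In the setting of Theorem 1, the rate $n^{-2\beta/(2\beta+1)}$ is attainable if and only if*
$$\log Q\gtrsim n^{2(\beta-\kappa)/(2\beta+1)}.$$
*In the models that give the second term of (3.2), global Fréchet regression with polynomial predictors has error $O_p(n^{-1/2})$. No procedure with $\log Q=o(n)$ approximates it to within $O_p(n^{-1/2})$ uniformly over these models.*

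The table lists the main cases.

| Problem | Minimax risk, unlimited budget | $\log Q$ needed to attain it | Minimax risk, polynomial $Q$ |
|---|---|---|---|
| Boundary, $\beta=2$ | $n^{-4/5}$ | $n^{2/5}$ | $n^{-2/3}(\log n)^{-1/3}$ |
| Interior, $\beta>2$ | $n^{-2\beta/(2\beta+1)}$ | $n^{(2\beta-4)/(2\beta+1)}$ | $n^{-4/5}(\log n)^{-1/5}$ |
| Extrapolation, $\beta=\infty$ | $n^{-1}$ | $n$ | $(\log n)^{-1}$ |

The second term of (3.2) has a simple origin. A window of width $h$ contains about $nh$ responses. Their joint law has Kullback–Leibler divergence at most of order $nh^{2\kappa+1}$ from a sample drawn at $x_0$. With $Q$ random reweightings one can bridge a divergence of order $\log Q$, and equating the two gives the risk $1/(nh)$. The theorem shows that nothing better is possible, and that the signed weights can select among exponentially many candidates with no further loss.

## 4. Polynomial-Time Estimators

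In Theorem 1 the metric is accessed through routines. We now give the estimator a complete description of the space and restrict only its running time. The result depends on the hardness of learning parity with low noise.

- **(H)** Let $0<\vartheta<1/2$ and let $v$ be uniform on $\mathbb F_2^D$. Consider independent pairs $(a,\langle a,v\rangle+e)$, with $a$ uniform on $\mathbb F_2^D$ and $e$ Bernoulli with mean $D^{-1+\vartheta}$. Every randomized algorithm that receives such pairs and runs in time polynomial in $D$ finds $v$ with probability tending to zero.

Assumptions of this type are used in cryptography (Alekhnovich, 2003; Brakerski et al., 2018).

**Theorem 2.** *For every $\lambda<1$ there is a family of spaces satisfying (C0), each described by a binary string, with the following properties.*

*A. Distances, and Fréchet means with arbitrary nonnegative weights, can be computed from the string to precision $2^{-j}$ with error probability $2^{-j}$, in time polynomial in $j$ and the input length.*

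*B. Assume (H). Fix $x_0\in\mathbb R$, $\zeta>0$ and a randomized polynomial-time estimator that receives the string and the sample. For infinitely many $n$ there are a string of length $n^{O(1)}$ and a distribution $F$ such that*
$$E\,d^2(\hat m,m_\oplus(x_0))\ge n^{-\frac{2\kappa}{2\kappa+1}-\zeta}.$$
*Under $F$, the predictor is uniform and the conditional probabilities are polynomials of degree $\max(\kappa,1)$. Along this sequence, global Fréchet regression has error $O_p(n^{-1/2})$.*

The exponents are sharp. For $\kappa\ge1$, Lemma 2 shows that the Fréchet mean over a window of width $h$ has risk $O(h^{2\kappa}+1/(nh))$ in these models. Thus the Nadaraya–Watson exponent is optimal in polynomial time, even though the global model holds exactly. In extrapolation, no polynomial-time estimator has a polynomial rate.

## 5. Discussion

Being able to compute Fréchet means does not make the accuracy of Fréchet regression available. Efficient boundary correction, higher-order smoothing and extrapolation must use further structure of the response space, such as tangent vectors or a linear embedding.

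The results have three limitations. The upper bound counts calls, and its selection step is not fast. The distributions in Theorem 2 have $g_y(x_0)=0$ for some $y$, whereas Theorem 1 holds with densities bounded below. Finally, the hard spaces are constructed for the purpose. They are arbitrarily close to Hadamard spaces in the bi-Lipschitz sense, but we do not know whether the lower bounds hold for $\lambda=1$, or in particular spaces such as phylogenetic tree space.

## Appendix A: Proofs of Theoretical Results

The letter $C$ denotes constants that may change from line to line. They are absolute in Sections A.1 and A.2, and may later depend on $\lambda,L,\beta,x_0$. Rescaling the metric of Example 3 only affects constants, so we work with $d$ itself.

### A.1. Propositions 1–3

Let $d^\circ$ be given by (3.1) with $\psi\equiv1$. It depends on neither $v$ nor $c$, and it agrees with $d$ on pairs of points off page $v$.

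**Proposition 1.** *For small $\varepsilon$, $d$ is a metric and $|d-d_0|\le C\varepsilon d_0$. Along unit speed $d_0$-geodesics, each $d^2(\omega,\cdot)$ has distributional second derivative at least $2(1-C\varepsilon)$. Hence $d/3$ satisfies (C0) with $\lambda=1-C\varepsilon$. The same holds for $d^\circ$.*

*Proof.* The function $\bar G(\omega,\omega')=G(\omega,\omega')+G(\omega',\omega)$ is $C$-Lipschitz in each argument and vanishes when $|z-z'|<0.6$. This gives the bound on $|d-d_0|$.

For the triangle inequality, let $a=d_0(\omega,\omega')$ and $a'=d_0(\omega',\omega'')$. For each term of (3.1), consider its value at $(\omega,\omega'')$ minus its values at $(\omega,\omega')$ and $(\omega',\omega'')$.

- For $d_0-\varepsilon d_0^2$ this is at most $-2\varepsilon aa'$, since $s-\varepsilon s^2$ increases on $[0,6]$.
- For $\rho\rho\,d_{\mathbb S}$ it is at most $4aa'$, since $\rho$ is 2-Lipschitz with values in $[0,1]$.
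- For $\bar G$ it is at most $C\min(a,a')$ and vanishes if $a+a'<0.6$. So it is at most $Caa'$.

For small $\varepsilon$ the first term dominates, and $d$ is a metric.

Along a geodesic, put $f=d(\omega,\cdot)$ and $f_0=d_0(\omega,\cdot)$. Since $d_0$ is CAT(0), $f_0''\ge0$ and $(f_0^2)''\ge2$. Both $\rho\rho\,d_{\mathbb S}$ and $G(\omega,\cdot)$ are products of a nonnegative function with two bounded derivatives and a bounded convex Lipschitz function. Here $t'\psi$ is convex because the slopes on any two legs have a nonnegative sum. The function $G(\cdot,\omega)$ has two bounded derivatives. All three therefore have second derivative at least $-C$.

It follows that $f''\ge(1-C\varepsilon)f_0''-C\varepsilon$ and $|f'-f_0'|\le C\varepsilon$. Thus
$$\tfrac12(f^2)''=f'^2+ff''\ge(1-C\varepsilon)(f_0'^2+f_0f_0'')-C\varepsilon\ge1-C\varepsilon.$$
Means exist by compactness, and strong convexity gives the variance inequality. ∎

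We record that
$$\min_i|z-e_i|\le4\rho(z),\qquad z\in Z.\tag{A.1}$$
Indeed, write $z$ as a convex combination with weight $a_0$ on a point of the ball and weights $a_i$ on $e_i$, where $a_1=\max_{i\ge1}a_i$. Then $|z|\le\{a_1(1-a_0)\}^{1/2}+a_0/2\le(1+a_1)/2$, while $|z-e_1|\le2(1-a_1)$.

Call a point *outer* if $\rho(z)<1/9$. For a finitely supported $\theta\ge0$, let $\alpha_i(\theta)$ be the total weight of the outer atoms whose nearest unit vector is $e_i$.

**Proposition 2.** *There is an absolute $c_0\in(0,1/4)$ such that the following holds for small $\varepsilon$. Suppose $\theta$ has no atom on page $v$ and $\alpha=\alpha(\theta)$ satisfies*
$$\langle\alpha,c\rangle\le c_0|\alpha|.\tag{A.2}$$
*Then $\theta$ has the same Fréchet mean under $d$ and $d^\circ$, and this mean is off page $v$.*

*Proof.* Let $\theta$ have atoms $\omega_j=(z_j,\tau_j)$, with heights $t_j$ and weights $\theta_j$. On the closure of page $v$, $M_\theta$ is a convex function $\Phi(z,t)$, differentiable at points with $t=0$. Let $z^*$ minimize $\Phi(\cdot,0)$. We show that $\partial_t\Phi(z^*,0)\ge0$.

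Let $d_j$ and $d_{0j}$ be the distances from $\omega_j$ to $\omega^*=(z^*,0)$ under $d$ and $d_0$, and let $\chi^*=\chi(|z^*|^2)$. Omitting terms with $d_j=0$, we have $\frac12\partial_t\Phi(z^*,0)=\sum_j\theta_jd_jA_j$, where
$$A_j=(1-2\varepsilon d_{0j})\frac{t_j}{d_{0j}}+\varepsilon^2\rho(z_j)\rho(z^*)+\varepsilon^3\chi^*\chi(\rho(z_j))\Big(2|z^*|-\sum_ic_iz_{j,i}^2\Big).$$
If $\chi^*=0$, every $A_j$ is nonnegative. So suppose $|z^*|<1/3$.

Let $\omega_j$ be outer with nearest unit vector $e_i$, and put $\delta_j=\rho(z_j)+t_j$. Then $d_j\ge1/2$, and $d_0(\omega_j,y_i)\le4\delta_j$ by (A.1). The first two terms of $A_j$ contribute at least $\varepsilon^2\delta_j/4$ to $d_jA_j$. Replacing $\omega_j$ by $y_i$ changes the contribution of the third by at most $C\varepsilon^3\chi^*\delta_j$. Also $d(y_i,\omega^*)\ge1/2$ and $|d(y_i,\omega^*)-(1-\varepsilon)|\le2|z^*|$. Since $|c_i|\le1/4$, for small $\varepsilon$,
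$$d_jA_j\ge\varepsilon^3\chi^*\{(\delta_j+|z^*|)/2-(1-\varepsilon)c_i\}.$$
For the other atoms the third term vanishes, and $d_jA_j\ge8\varepsilon^2d_j/81\ge\varepsilon^3\chi^*d_j/2$. Therefore
$$\tfrac12\partial_t\Phi(z^*,0)\ge\varepsilon^3\chi^*\{\Gamma/2-(1-\varepsilon)\langle\alpha,c\rangle\},\qquad \Gamma=\sum_{\text{outer}}\theta_j(\delta_j+|z^*|)+\sum_{\text{other}}\theta_jd_j.$$

The point $z^*$ is interior to $Z$, so $\nabla_z\Phi(z^*,0)=0$. The gradient of $z\mapsto d^2(\omega_j,(z,0))$ at $z^*$ has norm at most $Cd_j$. This squared distance has bounded second derivatives in $(z_j,t_j,z)$ where $|z_j-z|\ge1/3$ and $|z|\le1/3$. For an outer atom, the gradient is thus within $C(\delta_j+|z^*|)$ of its value at $\omega_j=y_i$, $z=0$, which is $-2(1-\varepsilon)(1-2\varepsilon)e_i$. Summing gives $|\alpha|\le C\Gamma$. For small $c_0$, (A.2) now yields $\partial_t\Phi(z^*,0)\ge0$.

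So $\omega^*$ minimizes $M_\theta$ on the closed page, and the unique mean is off page $v$. Under $d^\circ$ every $A_j$ is nonnegative, so that mean is off page $v$ too. The two objectives agree off page $v$, and hence the means coincide. ∎

**Proposition 3.** *There is $c_1=c_1(\varepsilon)>0$ with the following property. Let $\pi$ be a probability vector on $y_1,\dots,y_N$ with $\Delta=\langle\pi,c\rangle>0$ and $|\pi|\le c_1\Delta$. Then $m(\pi)$ is on page $v$, at height at least $c_1\Delta$. If in addition $c$ takes two values and $\hat m$ minimizes $M_s$ for some $s\in\mathbb R^N$, then*
$$d(\hat m,m(\pi))\le C\Big\{|s|+|\pi|+\max_\gamma\Big|\sum_{i:c_i=\gamma}(s_i-\pi_i)\Big|\Big\}.\tag{A.3}$$

*Proof.* Let $o=(0,0)$. On leg $v$ with $z=0$, the distance to $y_i$ is $(1+t^2)^{1/2}-\varepsilon(1+t^2)+\varepsilon^3(t^2-c_it)$. There $M_\pi\le M_\pi(o)-\varepsilon^3\Delta t+Ct^2$, so
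$$\min M_\pi\le M_\pi(o)-\varepsilon^6\Delta^2/C.$$
Let $t_v$ be the height of $\omega$ if it is on page $v$, and zero otherwise. The directional derivative at $o$ and strong convexity give
$$M_\pi(\omega)-M_\pi(o)\ge-2|\pi||z|-2\varepsilon^3\Delta t_v+\tfrac12d_0^2(o,\omega)\ge-2|\pi|^2-2\varepsilon^3\Delta t_v.$$
For small $c_1$ these bounds prove the first claim. They also show that $m(\pi)=(z_m,\tau_m)$ has $|z_m|\le1/2$.

We have $d_0^2(y_i,\omega)=1+|z|^2+t^2-2z_i$. Let $f(\omega,c_i)$ be the expression for $d^2(y_i,\omega)$ with the term $-2z_i$ deleted throughout. Then $f(\cdot,c_i)$ is $C$-Lipschitz and depends on $z$ only through $|z|$. Moreover, $|d^2(y_i,\omega)-f(\omega,c_i)|\le C|z_i|$, because $G$ vanishes wherever $d_0$ is small.

Comparing $m(\pi)$ with $(-z_m,\tau_m)$ by the variance inequality gives $|z_m|\le C|\pi|$. Let $\mathcal E$ be the expression in braces in (A.3). By the Cauchy–Schwarz inequality,
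$$\tfrac12d^2(\hat m,m(\pi))\le M_{\pi-s}(\hat m)-M_{\pi-s}(m(\pi))\le C\mathcal E\{d(\hat m,m(\pi))+|z_m|\},$$
which implies (A.3). ∎

### A.2. The selection rule

Let $\sigma$ denote a vector of independent symmetric signs. Fix $0<a\le B$ and put $\Lambda=16B^2/a$. Given $r\in[a,B]^k$, let $S_i$ be signs with means $r_i/B$, and let $J_i$ be Bernoulli with means $(r_i-a/2)/\Lambda$, all independent of each other and of $\sigma$. Put
$$W_i=a/2+\Lambda J_i,\qquad \tilde W=W+a\sigma/4.$$
Both vectors have positive entries and mean $r$.

**Proposition 4.** *Let $T\subset\mathbb R^k$ be finite and $H(\theta)=\max_{u\in T}\langle\theta,u\rangle$. There is a randomized rule $\hat U(S)\in T$ such that, for every $r\in[a,B]^k$,*
$$H(r)-E\langle r,\hat U\rangle\le C\frac Ba\{EH(\tilde W)-H(r)\}.\tag{A.4}$$

The proof uses two published results. Write $\operatorname{Rad}(T)=E\max_{u\in T}\langle\sigma,u\rangle$.

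- By Bednorz and Latała (2014, Theorem 1.1), $T\subset T_1+T_2$, where $\sup_{T_1}\|\cdot\|_1$ and the Gaussian width of $T_2$ are at most $C\operatorname{Rad}(T)$.
- By the majorizing measure theorem (Talagrand, 2021), there are then sets $N_l$ with $\#N_0=1$ and $\#N_l\le2^{2^l}$ such that $\sum_l2^{l/2}\operatorname{dist}(x,N_l)\le C\operatorname{Rad}(T)$ for all $x\in T_2$.

We convert these into a statement about mutual information. A related characterization is due to Liu and Zadik (2026). For $j\in\mathbb Z$, let $\varphi_j(x)=\sum_i\min(4^jx_i^2,1)$.

Define a channel $P^j_u$ as follows. Independently for each coordinate $i$, it reveals a standard normal $\gamma_i$, a uniform angle $\phi_i$, and a sign with mean $\frac12\cos(2^j\gamma_iu_i+\phi_i)$. For inputs $u$ and $u'$, the expected squared difference of these means is $\frac14[1-\exp\{-4^j(u_i-u_i')^2/2\}]$. Hence
$$\operatorname{KL}(P^j_u\|P^j_{u'})\le C\varphi_j(u-u'),\qquad \varphi_j(u-u')\le-C\log A_j(u,u'),\tag{A.5}$$
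where $A_j$ is the Hellinger affinity. For $U\sim\mu$ with finite support and channel output $O_j$, put
$$I_j(\mu)=I(U;O_j),\qquad \mathcal I(\mu)=\sum_{j\in\mathbb Z}2^{-j}I_j(\mu).$$

**Lemma 1.** *Let $U\sim\mu$ take values in a finite set $T$.*

*(i) If $\xi$ is jointly distributed with $U$, $|\xi_i|\le1$, and $Ee^{\langle\xi,x\rangle}\le e^{|x|^2/2}$ for all $x$, then $E\langle\xi,U\rangle\le C\mathcal I(\mu)$.*

*(ii) For every $f:T\to\mathbb R$, $\ \mathcal I(\mu)\le C\big[E\max_{u\in T}\{\langle\sigma,u\rangle-f(u)\}+Ef(U)\big]$.*

*Proof.* (i) We combine information chaining (Asadi, Abbe and Verdú, 2018) with coordinatewise stopping (Talagrand, 2021, Chapter 9). Generate the $O_j$ from $U$, independently given $(\xi,U)$. Let $U_j$ be a draw from the posterior of $U$ given $O_j$, with fresh randomness for each $j$.

As in Zhang (2006), consider
$$\tfrac12\log\frac{dP^j_{U_j}}{dP^j_U}(O_j)-\log A_j(U,U_j).$$
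Its exponential would have mean one if $U_j$ were independent of $(U,O_j)$. The Donsker–Varadhan inequality therefore bounds its mean by $I(U_j;U,O_j)=I_j$. The first term has mean zero by exchangeability. By (A.5),
$$E\varphi_j(U-U_j)\le CI_j,\qquad I(U;U_j)\le I_j.\tag{A.6}$$

Restrict to $j_0\le j\le j_1$, where $2^{-j_0}\ge\operatorname{diam}T$. Redefine $U_{j_0}$ as a fixed point of $T$, and $U_{j_1}=U$. Then (A.6) remains true with $I_{j_0}$ replaced by $4^{j_0}(\operatorname{diam}T)^2$ and $I_{j_1}$ by $\log\#T$. These two terms contribute $o(1)$ to $\sum2^{-j}I_j$ as $j_0\to-\infty$ and $j_1\to\infty$.

Let $\nu_i$ be the first $j<j_1$ with $|U_{j+1,i}-U_{j,i}|>2^{-j}$, or $j_1$ if there is none. The vector $\Delta_j$ with entries $(U_{j+1,i}-U_{j,i})1\{\nu_i>j\}$ is a function of $U_{j_0},\dots,U_{j+1}$, and $4^jE|\Delta_j|^2\le C(I_j+I_{j+1})$. The Donsker–Varadhan inequality and conditional independence give
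$$2^jE\langle\xi,\Delta_j\rangle\le\tfrac124^jE|\Delta_j|^2+\sum_{l\le j+1}I_l.$$
Thus $\sum_jE\langle\xi,\Delta_j\rangle\le C\sum_j2^{-j}I_j$.

Fix a coordinate, write $\nu$ for its stopping index, and let $b_j$ be the absolute value of that coordinate of $U-U_j$. The remainder after stopping is $b_\nu$, and we claim that
$$b_\nu\le16\sum_j2^{-j}\min(4^jb_j^2,1).$$
This is trivial if $\nu=j_1$. If $b_\nu\ge4\cdot2^{-\nu}$, choose $j\in[j_0,\nu]$ with $4\cdot2^{-j}\le b_\nu<8\cdot2^{-j}$. Then $b_j\ge b_\nu-2\cdot2^{-j}\ge2^{-j}$, and term $j$ suffices. Otherwise, one of $b_\nu,b_{\nu+1}$ exceeds $2^{-\nu-1}$, and that term suffices. Summing over coordinates and using $|\xi_i|\le1$, $E\xi=0$ and (A.6) proves (i).

(ii) We first show that $\mathcal I(\mu)\le Cb$, where $b=\operatorname{Rad}(T)$. We may assume $b>0$. For any law $\mathcal Q$, $I_j\le E\operatorname{KL}(P^j_U\|\mathcal Q)$. Write $u=x'+x$ with $x'\in T_1$ and $x\in T_2$, and let $\delta_l=\operatorname{dist}(x,N_l)$.

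If $2^jb<1$, let $\mathcal Q$ be the output law at the point of $N_0$. The divergence is then at most $C\{\varphi_j(x')+4^jb^2\}$. Otherwise, let $\mathcal Q$ mix the output laws at the points of $N_l$ with weights $2^{-l-1}/\#N_l$. The divergence is then at most $C\{\varphi_j(x')+2^{l(j)}\}$, where $l(j)$ is the least $l$ with $2^j\delta_l\le2^{l/2}$.

Sum these bounds with weights $2^{-j}$. The terms $\varphi_j(x')$ contribute at most $4\|x'\|_1$. The terms $4^jb^2$ and those with $l(j)=0$ contribute at most $Cb$. If $l(j)=l\ge1$, then $2^{-j}<2^{-(l-1)/2}\delta_{l-1}$, so these $j$ contribute at most $4\cdot2^{(l-1)/2}\delta_{l-1}$. The total is at most $Cb$.

To include $f$ we take tensor powers, as in Liu (2025). Let $b'$ be the bracket in (ii), and let $\delta>0$. The set $T'$ of $m$-tuples with $\sum_lf(u^l)\le m\{Ef(U)+\delta\}$ has $\operatorname{Rad}(T')\le m(b'+\delta)$, and $\mu^{\otimes m}(T')\to1$. If $\mu'$ is $\mu^{\otimes m}$ conditioned on $T'$, then
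$$mI_j(\mu)\le\log2+I_j(\mu')+o(1)\,m\log\#T.$$
Sum over any finite set of $j$ with weights $2^{-j}$, and use $\mathcal I(\mu')\le C\operatorname{Rad}(T')$. Dividing by $m$ and letting $m\to\infty$, then $\delta\to0$, proves (ii). ∎

*Proof of Proposition 4.* The rules form a compact convex subset of a Euclidean space. The difference between the two sides of (A.4) is affine in the rule and continuous in $r$. By the minimax theorem, it suffices to find, for each prior on $r$, a rule that satisfies (A.4) on average.

Let $U=U(r)$ attain $H(r)$, and let $\hat U$ be a draw from the posterior of $U$ given $S$. Since $E\langle r,U\rangle=BE\langle S,U\rangle=BE\langle S,\hat U\rangle$, the averaged left side of (A.4) equals $E\langle BS-r,\hat U\rangle$.

Erase each coordinate of $S$ with probability $1/2$, independently of everything else, and call the result $S^\circ$. Let $\xi_i=(BS_i-r_i)/(2B)$ on erased coordinates, and $\xi_i=0$ elsewhere. Given $S^\circ$, the vector $\xi$ satisfies the conditions of Lemma 1(i), by Hoeffding's lemma applied conditionally on $r$. Also, $\hat U$ and $U$ have the same law given $S^\circ$. Thus
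$$E\langle BS-r,\hat U\rangle=4BE\langle\xi,\hat U\rangle\le CB\sum_j2^{-j}I(U;O_j\mid S^\circ).\tag{A.7}$$

We now replace $S^\circ$ by $J$. The laws of $S_i^\circ$ and $J_i$ are affine in $r_i$. For inputs $t,t'\in[a,B]$, the divergence between the laws of $S_i^\circ$ is at least $(t-t')^2/(4B^2)$, by Pinsker's inequality. Between the laws of $J_i$ it is at most $4(t-t')^2/(a\Lambda)$, by the chi-square bound. These two quantities are equal.

Let $\mathcal R=(J_1,\dots,J_{i-1},S^\circ_{i+1},\dots,S^\circ_k)$. Apply the comparison with $t=E(r_i\mid O_j,\mathcal R)$ and $t'=E(r_i\mid\mathcal R)$ to obtain $I(O_j;J_i\mid\mathcal R)\le I(O_j;S_i^\circ\mid\mathcal R)$. Replacing one coordinate at a time gives $I(O_j;J)\le I(O_j;S^\circ)$. Since $O_j$ is generated from $U$ alone,
$$I(U;O_j\mid S^\circ)=I(U;O_j)-I(O_j;S^\circ)\le I(U;O_j\mid J).$$

Finally, apply Lemma 1(ii) conditionally on $J$, with $f(u)=-4\langle W,u\rangle/a$. This bounds the sum in (A.7) by $(C/a)\{EH(\tilde W)-E\langle W,U\rangle\}$, and $E\langle W,U\rangle=EH(r)$. ∎

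Allowing an additive error of one in (A.4), we can take the first rule with rational probabilities that satisfies it. This choice is measurable in $T$, and it is the one used in Section 2.3.

### A.3. Proofs of results in Section 3

The next lemma is the standard stability argument (Bousquet and Elisseeff, 2002).

**Lemma 2.** *Assume (C0), and let all weights lie in a fixed compact subinterval of $(0,\infty)$.*

*(i) For nonzero measures $\theta,\theta'\ge0$, $\ d(m(\theta),m(\theta'))\le2\|\theta-\theta'\|_1/\{\lambda\theta(\Omega)\}$.*

*(ii) For independent weights $W_i$ with means $r_i$ on $k$ fixed points, both $EM_r(m(W))-\min M_r$ and $\min M_r-E\min M_W$ are at most $C$.*

*(iii) For independent $Y_i\sim P$ with weights $r(Y_i)$, $i\le k$, the weighted mean has mean squared distance at most $C/k$ from $m(rP)$.*

*Proof.* Each $d^2(y,\cdot)$ is 2-Lipschitz. With $m=m(\theta)$ and $m'=m(\theta')$, (i) follows from
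$$\lambda\theta(\Omega)d^2(m,m')\le M_{\theta-\theta'}(m')-M_{\theta-\theta'}(m).$$

The two quantities in (ii) are nonnegative, with sum $\sum_iE(r_i-W_i)d^2(y_i,m(W))$. Replacing $W_i$ by $r_i$ inside $m(W)$ makes the $i$th expectation zero, and moves the mean by at most $C/k$, by (i).

In (iii), replacing one observation by an independent copy moves the mean by at most $C/k$. The expected population objective at the sample mean therefore exceeds the expected normalized sample minimum by at most $C/k$. The latter is at most $\min M_{rP}$. Now apply (C0). ∎

*Proof of Theorem 1, upper bound.* Let $q=\log Q$ and $a=1/L$. For a small constant $c_2$, set
$$h=c_2\min\{n^{-1/(2\beta+1)},(q/n)^{1/(2\kappa+1)}\},\qquad k=\lfloor nh/(2L)\rfloor.$$
Then $k\to\infty$, and $1/k$ has the order of the right side of (3.2). The bound $B$ can be chosen independently of $h$. Fewer than $k$ predictors fall in $I$ with probability $O(1/k)$. Otherwise the retained pairs are independent draws from $F$ conditioned on $X\in I$.

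Taylor's formula gives
$$|I|^{-1}\int_IKg_y=g_y(x_0)+O(h^\beta),\qquad |I|^{-1}\int_Ig_y=g_y(x_0)+O(h^\kappa),\tag{A.8}$$
where the first remainder is zero if $\beta=\infty$. Hence $|r_i-1|\le Ch^\kappa$, and $r_i\in[a,B]$ for small $c_2$. When $\kappa=0$, the latter holds because $r(y)=g_y(x_0)$.

Condition on $Y_1,\dots,Y_k$. Let $\mu_r$ be the product law on $\{a/2,2B\}^k$ with mean $r$, so that the candidates are generated from $\mu_1$. By Lemma 2(ii), the set
$$\mathcal G=\{\theta:M_r(m(\theta))-\min M_r\le C\}$$
has $\mu_r(\mathcal G)\ge1/2$ for a suitable $C$. For small $c_2$,
$$\int\Big(\frac{d\mu_r}{d\mu_1}\Big)^2d\mu_1\le\exp\Big\{2\sum_i(r_i-1)^2\Big\}\le\exp(Cnh^{2\kappa+1})\le Q^{1/4}.$$
The Cauchy–Schwarz inequality gives $\mu_1(\mathcal G)\ge Q^{-1/4}/4$. There are at least $Q^{1/2}/4$ draws, so all of them miss $\mathcal G$ with probability at most $\exp(-n^{1/2}/16)$. The gap $\Xi=-H(r)-\min_\Omega M_r$ between the best candidate and the minimum is at most $Bk$. Consequently $E\Xi\le C$.

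Given the responses and the candidates, $S$ has the law required by Proposition 4. Since $H(\tilde W)\le-\min_\Omega M_{\tilde W}$, Lemma 2(ii) gives $EH(\tilde W)-H(r)\le C+\Xi$. Therefore $E\{M_r(\hat m)-\min M_r\}\le C$. As $\sum r_i\ge ak$, (C0) yields $Ed^2(\hat m,m(r))\le C/k$.

By Lemma 2(iii), $m(r)$ has mean squared distance at most $C/k$ from the mean of the measure $(|I|^{-1}\int_IKg_y)\,dF_Y(y)$. By (A.8) and Lemma 2(i), that mean is within $Ch^\beta\le Ck^{-1/2}$ of $m_\oplus(x_0)$. ∎

For the lower bounds, assign a type $\eta_i\in\{0,1\}$ to each response $y_i$ of Example 3, with $N\ge n^3$. Given a polynomial $p$ with values in $[0,1]$ on $[0,1]\cup\{x_0\}$, define $F_\eta$ as follows. The predictor is uniform. Given $X=x$, type 1 is chosen with probability $p(x)$ and type 0 otherwise. The response is uniform among the $y_i$ of the chosen type.

Fix $p_0\in\{1/8,1/2\}$ and consider two joint laws of $\eta$ and the sample.

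- Under $\mathbf P$, the $\eta_i$ are independent Bernoulli$(p_0)$ and the sample comes from $F_\eta$.
- Under $\mathbf P^\circ$, the predictors are uniform and the responses are drawn uniformly without replacement, independently of the predictors. The types are then independent, with mean $p(X_j)$ for the $j$th observed response and mean $p_0$ for the unobserved ones.

Let $n_b$ count the indices of type $b$, and put $\bar p_1=p_0$, $\bar p_0=1-p_0$. If the observed responses are distinct and have types $b_j$, then
$$\frac{d\mathbf P}{d\mathbf P^\circ}=\prod_{j=1}^n\frac{(N-j+1)\bar p_{b_j}}{n_{b_j}}.$$
Under $\mathbf P^\circ$, $n_b/N=\bar p_b+O_p(N^{-1/2}+n/N)$, so this ratio tends to one in probability. Hence, uniformly in $p$,
$$\|\mathbf P-\mathbf P^\circ\|_1\to0.\tag{A.9}$$
Call $\eta$ *balanced* if $n_0,n_1\ge N/16$. This has probability tending to one, and it implies $|\pi|\le4N^{-1/2}$ for $\pi=P_{x_0}$.

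*Proof of Theorem 1, lower bound.* The first term is the classical two-point bound for binary responses in $\Omega=[0,1]$ (Tsybakov, 2009, Chapter 2). It compares the regression function $1/2$ with a bump of width $n^{-1/(2\beta+1)}$, or with a constant shift of order $n^{-1/2}$ when $\beta=\infty$. This term dominates when $q=\log Q>n$, so assume $q\le n$.

In Example 3, take $N=n^3$ and $\#V\ge100(Q+1)$, and choose $v$ uniformly and independently of everything else. For $\kappa\ge1$, put
$$b(x)=\delta-|x-x_0|^\kappa/4,\qquad \delta=\tfrac14(q/n)^{\kappa/(2\kappa+1)}.$$
For $\kappa=0$, assume by symmetry that $x_0<0$, and put $b(x)=-x/\{4(1+|x_0|)\}$ and $\delta=b(x_0)$. In each case let
$$p=\frac{1-b}2,\qquad p_0=\frac12,\qquad c_i=\frac{c_0}{3\sqrt q}(1-2\eta_i).$$
Since $|b|\le1/4$ and its derivatives are at most $1/2$ in absolute value, $F_\eta$ satisfies (C1) for every $\beta$. For balanced $\eta$ and large $n$, Proposition 3 places $m_\oplus(x_0)$ on page $v$ at height at least $c_1c_0\delta/(3\sqrt q)$.

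Work under $\mathbf P^\circ$, and run the estimator with the routines of $d^\circ$. This run depends only on the sample and the estimator's own randomness. The probability that it lists or outputs a point on page $v$ is at most $1/100$.

We have $E\sum_jb(X_j)_+^2\le q/8$, so $\sum_jb(X_j)_+^2\le q$ with probability at least $7/8$. Condition on such a sample and on the run. The signs $1-2\eta_i$ are independent, with mean $b(X_j)$ for observed responses and mean zero otherwise. For the vector $\alpha\ge0$ of any call, $\sum_i\alpha_i(1-2\eta_i)$ therefore has mean at most $\sqrt q\,|\alpha|$. By Hoeffding's inequality, (A.2) fails with probability at most $e^{-2q}=Q^{-2}$.

There are at most $Q$ calls. Hence, with probability at least $0.8$, no listed or output point is on page $v$ and every call satisfies (A.2). On this event, Proposition 2 and induction show that the run with the true routines is identical, so its output is off page $v$.

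By (A.9), there are a balanced $\eta$ and a page $v$ for which the output is off page $v$ with probability at least $1/2$ under $F_\eta$. On that event,
$$d^2(\hat m,m_\oplus(x_0))\ge\frac{\delta^2}{Cq}\asymp n^{-\frac{2\kappa}{2\kappa+1}}q^{-\frac1{2\kappa+1}}.\tag{A.10}$$
This completes the proof. ∎

*Proof of Corollary 1.* The first assertion follows by comparing the two terms of (3.2).

For any balanced $F_\eta$, let $s\in\mathbb R^N$ collect the weights of global Fréchet regression with polynomial predictors of degree $\max(\kappa,1)$, normalized to sum to one. The responses are distinct with probability tending to one, so $|s|=O_p(n^{-1/2})$. The total weight on type 1 is the least squares estimate of $p(x_0)$ in a correctly specified model, so its error is also $O_p(n^{-1/2})$. Thus (A.3) gives the stated rate.

If $q=o(n)$, the right side of (A.10) is of larger order than $1/n$. This proves the last assertion. ∎

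### A.4. Proofs of results in Section 4

*Proof of Theorem 2.* Use Example 3 with a rational $\varepsilon$ and $V=\mathbb F_2^D$. Divide the indices $1,\dots,N$ into $D$ equal blocks, where $N$ is polynomial in $D$. Choose $v,u_1,\dots,u_D$ independently and uniformly in $\mathbb F_2^D$.

An *equation for block $b$ with mask $a'$* is a triple
$$(a,\ a',\ \langle a,v\rangle+\langle a',u_b\rangle+e),$$
where $a$ is uniform and $e$ is Bernoulli$(1/8)$, independently across equations. The string describing the space lists three groups of equations.

1. For each index $i$, one equation for its block with a uniform mask. Its vectors are denoted $a_i,a_i'$, and its error bit is the type $\eta_i$.
2. For each block and each unit vector, $D$ equations with that vector as mask.
3. A further $100D$ equations with mask zero.

Put $c_i=\gamma$ if $\eta_i=0$ and $c_i=-1/4$ if $\eta_i=1$, where $\gamma=c_3/D$ and $c_3$ is a small rational constant. The family consists of the strings with the following properties.

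- The vector $v$ is the only one that satisfies at least $3/4$ of the equations in group 3.
- Given $v$, majority votes in group 2 recover every $u_b$, and hence $\eta$ and $c$.
- Any $4D$ of the rows $(a_i,a_i')$ span a subspace of codimension less than $j^*=\lceil2\log_2N\rceil+2$.

The first two hold with probability tending to one by Hoeffding's inequality. The third fails with probability at most $N^{4D}2^{2Dj^*}2^{-4Dj^*}\le4^{-2D}$, by a union bound over sets of rows and subspaces.

*Part A.* Group 3 tests whether a named page is $v$. If an input point is on page $v$, we can compute $c$. Otherwise distances between the input points are given by $d^\circ$. So distances are computable in polynomial time.

For a mean, suppose that no atom is on page $v$ and that (A.2) fails. Normalize $\alpha$ to be a probability vector. Then $\alpha$ gives mass less than $4\gamma$ to type 1, and $|\alpha|<\gamma/c_0$. Choose a block with probability equal to its mass, and draw $8D$ indices independently from the conditional law $\alpha^b$ in that block.

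All draws have type 0 with probability at least $1-32c_3$. By the Cauchy–Schwarz inequality, $E|\alpha^b|\le\sqrt D\,|\alpha|$. Hence $|\alpha^b|^2\le1/(64D)$ with probability at least $1-8c_3/c_0$. In that case the expected number of coinciding pairs is at most $D/2$, so at least $4D$ indices are distinct with probability at least $7/8$.

For small $c_3$, with probability at least $1/2$ we thus obtain an error-free linear system for $(v,u_b)$ with at most $8N^2$ solutions. Enumerating them and testing with group 3 finds $v$. Systems with more solutions are discarded.

The algorithm repeats this attempt $j$ times. If it finds $v$, it knows the metric. Otherwise it uses $d^\circ$, which by Proposition 2 gives a wrong mean with probability at most $2^{-j}$. On a page other than $v$ that contains no atom, the objective increases with height. It therefore suffices to minimize over the closures of the pages containing atoms, the closure of page $v$ if it is known, and $Z\times\{0\}$. Each is a convex problem, solvable in polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver, 1988). Assumption (C0) converts accuracy in the objective into accuracy in distance.

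*Part B.* Fix a small $\vartheta$ and let $N=Dn^3$. For $\kappa\ge1$, put
$$p(x)=|x-x_0|^\kappa/4,\qquad n=\lfloor D^{2+(1-2\vartheta)/\kappa}\rfloor.$$
For $\kappa=0$, put $p(x)=|x-x_0|/\{4(1+|x_0|)\}$ and $n=\lfloor D^{1/\vartheta}\rfloor$. In each case $p$ is a polynomial on $[0,1]\cup\{x_0\}$ with $p(x_0)=0$. By Proposition 3, for balanced $\eta$ the target under $F_\eta$ is on page $v$ at height at least $c_1\gamma$.

We show that the string and the sample can be simulated from the pairs in (H), up to total variation $o(1)$. By (A.9) we may simulate $\mathbf P^\circ$. The substitution used below follows the treatment of key-dependent messages by Applebaum et al. (2009).

Generate the predictors and responses. Call an observed index *exposed* if $p(X_j)<D^{-1+\vartheta}$. For $\kappa=0$ there are none when $D$ is large. Otherwise the expected number in each block is $O(D^{1-\vartheta/\kappa})$. Generate $a_i,a_i'$ for the exposed indices. With probability tending to one, each block has at most $D/2$ exposed indices, and their masks are linearly independent.

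For each block, choose a matrix $H_b$ with $H_b^{\mathsf T}a_i'=a_i$ for its exposed indices. Draw $u_b'$ uniformly, and define implicitly
$$u_b=H_bv+u_b'.$$
The $u_b$ are uniform and independent of $v$ and of the sample and exposed rows. The equations are then generated as follows.

- For an exposed index, the last entry is $\langle a_i',u_b'\rangle+\eta_i$. It can be generated without knowing $v$.
- Every other equation has an error rate between $D^{-1+\vartheta}$ and $1/4$. Generate its mask $a'$ and take a fresh pair $(\tilde a,\tilde w)$ from (H). Flip $\tilde w$ independently to reach the required error rate, and output
$$(\tilde a+H_b^{\mathsf T}a',\ a',\ \tilde w+\langle a',u_b'\rangle).$$

The first entry of this triple is uniform and independent of the rest, and
$$\langle\tilde a+H_b^{\mathsf T}a',v\rangle+\langle a',u_b\rangle=\langle\tilde a,v\rangle+\langle a',u_b'\rangle.$$
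So the simulation has the required law. Rounding real numbers to polynomial precision changes it negligibly.

An estimate on page $v$ reveals $v$. By (H), a polynomial-time estimator produces one with probability tending to zero. For every large $D$ there is consequently a string in the family, with balanced $\eta$, at which its risk is at least $1/(CD^2)$. This is of order $n^{-2\kappa/(2\kappa+1-2\vartheta)}$ for $\kappa\ge1$, and $n^{-2\vartheta}$ for $\kappa=0$. Taking $\vartheta$ small enough proves the lower bound. The rate of global Fréchet regression follows from (A.3), as in the proof of Corollary 1. ∎
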